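\documentclass[a4paper,10pt]{scrartcl}
\usepackage{fullpage,mathtools,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Pt}{\mathcal{P}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\cut}{cut}

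\title{\bfseries The Complexity of Limited-Memory Proximal Steps with Nonconvex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal quasi-Newton methods for nonconvex regularizers require, in each iteration, a stationary point of a model whose value does not exceed that of the current iterate.
We study when such a point can be computed in polynomial time for limited-memory metrics $\sigma I+R$, where $R$ has fixed rank.
For piecewise quadratic folded concave penalties, including SCAD, MCP and capped $\ell_1$, we give a polynomial-time algorithm that even returns an exact local minimizer.
It requires only that $\sigma$ avoid windows, of any fixed width, just below the concavity moduli of the penalty.
For capped $\ell_1$ there is no restriction, although global minimization is NP-hard for rank one.
The windows cannot be removed: for every nonconvex, weakly convex, piecewise quadratic penalty that is bounded below, the problem is PLS-complete, already for rank $16$ and condition numbers arbitrarily close to one.
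In particular, finding a KKT point no worse than a given point is PLS-complete for box-constrained quadratic programs with Hessian $R-I$ and $\rank R\le16$.

\medskip
{\small 90C26, 90C53, 90C60, 68Q17.}
\end{abstract}

\section{Introduction}

A limited-memory proximal quasi-Newton method with a separable regularizer generates subproblems of the form
\begin{equation}\tag{P}\label{problem}
 \minimize_{y\in\R^n}~ g(y)\coloneqq\sum_{i=1}^n\phi(y_i)+\ip{c}{y}+\frac12\ip{y}{Hy},
 \qquad H=\sigma I+R .
\end{equation}
We work throughout under the following conditions.

\begin{assumption}\label{ass:general}
The data of \eqref{problem} have these properties:
\begin{enumerate}[(a)]
 \item The function $\phi\colon\R\to\R\cup\{\infty\}$ is bounded below and \emph{piecewise quadratic}: its domain is an interval, composed of finitely many closed intervals on each of which $\phi$ is a polynomial of degree at most two. All coefficients and finite endpoints are rational.
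 \item The matrix $H$ is symmetric positive definite, $\sigma>0$, and $\rank R\le r$.
\end{enumerate}
\end{assumption}

The rank bound $r$ is at most twice the memory, and is therefore a small constant.
Standard choices for $\phi$ are capped $\ell_1$, SCAD \cite{fanli} and MCP \cite{zhang}.
None of them is convex, and minimizing $g$ globally is then out of reach.
For this reason, vom Dahl, De Marchi \& Kanzow \cite[Definition~3.1]{source}, following De Marchi \& Themelis \cite{dmt}, base their method on a \emph{local proximity operator}.
Evaluating it at the current iterate $x\in\dom g$ means to
\begin{equation}\tag{L}\label{local}
 \text{find } y\in\R^n \text{ with}\quad 0\in\partial g(y)\quad\text{and}\quad g(y)\le g(x),
\end{equation}
where $\partial$ is the limiting subdifferential.
Their convergence theory takes the solution of \eqref{local} for granted, their subproblem solver is a heuristic when $\phi$ is nonconvex, and the relation between the two is left open.
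This paper addresses the underlying question: \emph{does limited memory make \eqref{local} tractable?}

\subsection{Related work}

For convex regularizers, Becker, Fadili \& Ochs \cite{bfo} reduce \eqref{problem} to an equation in $r$ unknowns.
Kanzow \& Lechner \cite{kl} combined this reduction with compact limited-memory representations, and Li \& Yuan \cite{liyuan} recently obtained a certified solver for a class of zero-memory metrics.
The equation is carried over to nonconvex regularizers in \cite[Section~4]{source}, but it may then have no solution; see Remark~\ref{rem:global}.
A condition of type \eqref{local} also suffices for the proximal SR1 method of Wang, Fadili \& Ochs \cite[Remark~4.5]{wfo}.

Without a rank restriction, the known results on exact solutions are largely negative.
Chen et al.\ \cite{chen} proved strong NP-hardness of global minimization with concave penalties.
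Ahmadi \& Zhang \cite{az} showed that finding a local minimizer of a quadratic function over a polytope is NP-hard.
Fearnley, Goldberg, Hollender \& Savani \cite{fghs} showed that finding a KKT point over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.
The last two results persist when the Hessian has only two negative eigenvalues \cite{landscape}.
This restriction leaves the convex part of the Hessian unstructured, whereas in \eqref{problem} all variables interact through $r$ linear forms.
For general smooth functions, PLS-completeness is known for unconstrained stationary points \cite{hz} and for constrained second-order stationary points \cite{kpp}.

The closest positive results are due to Mor\'e \& Vavasis \cite{mv} and Vavasis \cite{vavasis}.
They compute, in polynomial time, a local minimizer of a separable nonconvex quadratic function over a box with \emph{one} coupling constraint.
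For a fixed number of couplings, enumeration of a hyperplane arrangement is a standard tool \cite{afls,ddw}.
In our setting it applies directly when $\phi+\frac\sigma2(\cdot)^2$ is convex.
Otherwise the $r$ linear forms do not determine the active pieces, and $g$ can have exponentially many local minimizers.

\subsection{Contributions}

We regard $\phi$ as fixed and $(\sigma,R,c,x)$ as the input, given in binary.
Let $\rho\ge0$ be the largest concavity $-\phi''$ of a piece of $\phi$, or zero if no piece is concave.
Table~\ref{tab:results} lists the consequences of our results for the usual penalties.

Our first main result, Theorem~\ref{thm:poly}, is a polynomial-time algorithm for every fixed rank and every piecewise quadratic folded concave penalty.
It returns an exact local minimizer solving \eqref{local}, provided that $\sigma$ does not lie just below the concavity of a piece.
The matrix $R$ may be indefinite, and the conditioning of $H$ is unrestricted.
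The proof rests on a structural fact: if a path in a sublevel set of $g$ moves many coordinates between different wells, then some point of the path admits a sparse step with a definite decrease.

Our second main result, Theorem~\ref{thm:hard}, shows that the exception is real.
If $\phi$ is weakly convex but not convex, then \eqref{local} is PLS-complete for $\sigma$ just below $\rho$ and $r=16$.
A single limited-memory step is then as hard as any local search problem.
The proof simulates local search along exponentially many flat segments of a quadratic function whose variables are coupled through only $16$ linear forms.

Both theorems concern worst-case complexity.
The degree of our polynomial bound is large, and we do not propose the algorithm as a practical solver.

\begin{table}[tbh]
\centering
\begin{tabular}{lll}
\toprule
penalty & range of $\sigma$ & problem \eqref{local} for fixed $r$\\
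\midrule
capped $\ell_1$ & $\sigma>0$ & polynomial (Theorem~\ref{thm:poly})\\
SCAD, MCP & $\sigma\ge\rho$ & polynomial (Corollary~\ref{cor:convex})\\
SCAD, MCP & $(1-\nu)\rho<\sigma<\rho$ & PLS-complete for $r\ge16$ (Theorem~\ref{thm:hard})\\
SCAD, MCP & $0<\sigma\le(1-\nu)\rho$ & polynomial (Theorem~\ref{thm:poly})\\
$t(1-t)$ on $[0,1]$ & any fixed $\sigma\in(0,\rho)$ & PLS-complete for $r\ge16$ (Corollary~\ref{cor:box})\\
\bottomrule
\end{tabular}
\caption{Complexity of the local proximity operator. The constant $\nu\in(0,\frac12]$ is arbitrary.}
\label{tab:results}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} provides background.
Section~\ref{sec:algorithm} develops and analyzes the algorithm, and Section~\ref{sec:hard} proves the hardness result.
Section~\ref{sec:lm} translates both to quasi-Newton matrices, and Section~\ref{sec:conclusion} concludes.
Three proofs are deferred to Appendix~\ref{sec:omitted}.

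\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the unit vectors.
The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.
The \emph{size} of rational data is its binary encoding length, and $L$ is the size of the input.
We assume $n\ge2$ and $r\ge1$.
Constants in $O(\cdot)$ depend only on $\phi$.
Finally, we set
\[
 \psi(t)\coloneqq\phi(t)+\tfrac\sigma2t^2,\qquad s(y)\coloneqq-c-Ry .
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear inequalities}

The next statement is a standard consequence of Cramer's rule, Farkas' lemma and Hoffman's error bound; see \cite{hoffman} and \cite[Chapter~10]{schrijver}.

\begin{lemma}\label{lem:lp}
There is a polynomial $\mathsf p$ with the following properties for every rational system of linear inequalities of size $L'$.
If the system is solvable, it has a solution of size at most $\mathsf p(L')$.
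If a real vector violates each inequality by at most $\varepsilon\le2^{-\mathsf p(L')}$, then the system has a solution within distance $2^{\mathsf p(L')}\varepsilon$ of this vector.
\end{lemma}

\subsection{Stationary polyhedra}

The \emph{pieces} of a piecewise quadratic function are the maximal intervals on which it is given by one polynomial, and their finite endpoints are its \emph{breakpoints}.
We denote the second derivative of $\phi$ on its $j$th piece by $-\rho_j$, so that $\rho=\max\{0,\max_j\rho_j\}$.
A breakpoint $\beta$ is a \emph{concave kink} if the one-sided derivatives satisfy $\phi'_-(\beta)>\phi'_+(\beta)$.
The function $\phi$ is weakly convex exactly when it has no concave kink, and in that case $\phi+\frac\rho2(\cdot)^2$ is convex.

The graph of $\partial\psi$ is a finite union of convex polyhedra, which we call \emph{atoms}.
A piece $J$ with polynomial $\psi_J$ contributes the atom $\{(t,\psi_J'(t))\mid t\in J\}$.
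A breakpoint $\beta$ contributes the atom $\{(\beta,s)\mid\psi'_-(\beta)\le s\le\psi'_+(\beta)\}$.
Here $\psi'_-=-\infty$ at the left end of the domain and $\psi'_+=\infty$ at the right end.

By the calculus for separable functions \cite[Proposition~10.5]{rw}, a point $y$ is stationary for $g$ if and only if $s_i(y)\in\partial\psi(y_i)$ for all $i$.
Given one atom for each coordinate, we call
\[
 \{y\in\R^n\mid (y_i,s_i(y))\text{ belongs to the $i$th chosen atom for all } i\}
\]
a \emph{stationary polyhedron}.
The stationary set of $g$ is the union of these polyhedra.
The same definitions and the next lemma apply if each coordinate has its own function $\psi_i$.

\begin{lemma}\label{lem:constant}
On a nonempty stationary polyhedron, $g$ is constant, and its value is a rational number of polynomial size.
\end{lemma}
\begin{proof}
Along a segment in the polyhedron, every coordinate either is fixed or stays in one piece with vanishing partial derivative.
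Hence $g$ is constant.
The size bound follows from Lemma~\ref{lem:lp}.
\end{proof}

\subsection{Polynomial local search}

The class PLS \cite{jpy} consists of the search problems that reduce to finding a local optimum in a finite set of strings of polynomial length, where a starting point, the cost, and an improving neighbor can be computed in polynomial time.
A polynomial-time algorithm for a PLS-complete problem would solve all problems in the class.

A vertex of a weighted graph is \emph{happy} in a cut if moving it to the other side does not increase the weight of the cut.
We use the following result of Els\"asser \& Tscheuschner.

\begin{proposition}[{\cite[Theorem~2]{et}}]\label{prop:maxcut}
Finding a cut in which all vertices are happy is PLS-complete for graphs of maximum degree five with positive integer weights.
\end{proposition}

Membership of our problem in PLS follows by discretization; the proof is in Appendix~\ref{sec:omitted}.

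\begin{proposition}\label{prop:member}
Under Assumption~\ref{ass:general}, problem \eqref{local} belongs to PLS.
\end{proposition}

\section{Methodology and complexity analysis}\label{sec:algorithm}

We begin with two observations that rule out the obvious approaches.

\begin{remark}\label{rem:global}
Let $\phi(t)=\min\{|t|,1\}$ and $\sigma=r=1$.

The function $\phi(t)+\frac12(t-\frac32)^2$ has minimum value $1$, attained exactly at $\frac12$ and $\frac32$.
Sum it over all coordinates and add $\frac12(\sum_ia_i(y_i-\frac12)-b)^2$.
The minimum is $n$ if and only if some subset of the numbers $a_i$ sums to $b$.
As in \cite{sahni}, solving \eqref{problem} globally is therefore NP-hard.

The solver \cite[Algorithm~2]{source} with $H_0=\sigma I$ can only return values of the ordinary proximal mapping of $\phi$, and these avoid $(\frac12,\frac32)$.
The stationary points of $\phi(y)+\frac52(y-1)^2$ are $\frac45$ and $1$, so its equation has no root for this instance.
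\end{remark}

\subsection{Boxes with few nonconvex coordinates}

Our basic subroutine is an arrangement enumeration in the spirit of \cite{afls,ddw}.

\begin{lemma}\label{lem:enum}
Suppose that Assumption~\ref{ass:general} holds.
Let $K=K_1\times\dots\times K_n\subseteq\dom g$ be a product of nonempty closed intervals with rational or infinite endpoints, and let $\psi$ be convex on $K_i$ for all but $k$ indices $i$.
The following tasks take time $n^{O(r)}2^{O(k)}$ times a polynomial in the size of the data:
\begin{enumerate}[(a)]
 \item computing a global minimizer of $g$ over $K$;
 \item if all finite endpoints of the $K_i$ are breakpoints, listing stationary polyhedra of $g$ that cover all local minimizers of $g$ lying in $K$.
\end{enumerate}
This remains true if $\phi$ is part of the input and has a bounded number of pieces.
\end{lemma}
\begin{proof}
Let $\psi_i$ equal $\psi$ on $K_i$ and $\infty$ elsewhere.
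If $\psi_i$ is convex and $s\in\R$, then $\{t\mid s\in\partial\psi_i(t)\}$ is empty, a single point, or a piece on which $\psi_i$ is affine.
If this set is a single breakpoint of $\psi_i$, assign to $s$ the atom of that breakpoint.
If it is any other nonempty set, assign the atom of the piece containing it.
The assigned atom contains all pairs $(t,s)$ with $s\in\partial\psi_i(t)$, and the assignment changes at only $O(1)$ values of $s$.

The vector $s(y)$ ranges over an affine space of dimension at most $r$.
The critical values define $O(n)$ hyperplanes in that space.
Their arrangement has $n^{O(r)}$ faces, which can be listed by inserting the hyperplanes one at a time and solving linear programs.
Each face determines the atoms of the convex coordinates.
For the remaining coordinates we try all $2^{O(k)}$ choices.

The resulting polyhedra cover all stationary points of the restriction of $g$ to $K$.
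Since $g$ is coercive, one of them contains a global minimizer.
By Lemma~\ref{lem:constant} it suffices to compare one point from each nonempty polyhedron, which proves (a).

For (b), replace each atom of $\psi_i$ by the atom of $\psi$ belonging to the same piece or breakpoint.
A local minimizer $z\in K$ of $g$ is stationary for the restriction and satisfies
\begin{equation}\label{eq:first}
 \psi'_-(z_i)\le s_i(z)\le\psi'_+(z_i)\qquad\text{for all } i.
\end{equation}
Hence it is still covered after the replacement.
\end{proof}

\begin{corollary}\label{cor:convex}
Suppose that Assumption~\ref{ass:general} holds, that $\phi$ is weakly convex, and that $\sigma\ge\rho$.
Then \eqref{problem} can be solved globally in time $n^{O(r)}L^{O(1)}$.
\end{corollary}

\subsection{Hills, branches and barriers}

To treat nonconvex $\psi$, we restrict the shape of the penalty.

\begin{assumption}\label{ass:folded}
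The penalty is \emph{folded concave}: $\phi(t)=p(|t|)$ with $p\colon[0,\infty)\to\R$ concave, nondecreasing and nonconstant.
\end{assumption}

Then $\phi$ is Lipschitz continuous with constant $\lambda\coloneqq p'_+(0)$, the origin is a breakpoint, and the unbounded pieces are affine.

A \emph{hill} is the interior of a piece with $\rho_j>\sigma$.
Hills are bounded, and $\psi$ is strictly concave on them.
Remove all hills from $\R$ and split the remaining components at the concave kinks in their interiors, keeping each such kink on both sides.
The resulting closed intervals, some of which may be single points, are the \emph{branches}.
On each branch, $\psi$ is convex.

Two consecutive branches are separated by a hill or share a concave kink.
We call the midpoint of this hill, or this kink, a \emph{barrier}.
The barriers divide $\R$ into closed intervals, one for each branch $I$, which we denote by $Z(I)\supseteq I$.
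Let $h(z)$ be the number of coordinates of $z$ lying on hills, and consider the closed set
\[
 X\coloneqq\{z\in\R^n\mid h(z)\le2r+1\}.
\]
The next lemma shows that local minimality is decided within $X$.
We write $\varepsilon(z)$ for the smallest positive distance between a coordinate of $z$ and a breakpoint.

\begin{lemma}\label{lem:hills}
Suppose that Assumptions~\ref{ass:general} and~\ref{ass:folded} hold, and let $z\in\R^n$.
\begin{enumerate}[(a)]
 \item If $h(z)>r$, then $g$ can be strictly decreased by an arbitrarily small change of the coordinates lying on hills.
 For rational $z$, a point $z'$ with $h(z')\le r$ and $g(z')\le g(z)$ can be computed in polynomial time.
 \item If $h(z)\le r$ and $\|d\|_1<\varepsilon(z)$, then there is $d'$ with $z+d'\in X$, $g(z+d')\le g(z+d)$ and $\|d'\|_1=\|d\|_1$, such that each $d_i'$ is a nonnegative multiple of $d_i$.
\end{enumerate}
\end{lemma}
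\begin{proof}
(a) There is a nonzero $v\in\ker R$ supported on $r+1$ coordinates that lie on hills.
Along the line $z+\R v$, the term involving $R$ is constant.
Thus $g$ is strictly concave until one of these coordinates reaches the end of its hill, which proves the first claim.
Moving to the better end of this segment decreases $h$.
At most $n$ such moves are needed.
Since $v$ can be taken integral and of size polynomial in that of $R$, each move adds only polynomially many bits to a common denominator.

(b) Let $T$ be the set of indices with $d_i\ne0$ for which $z_i+d_i$ lies on a hill.
Consider the polytope of all $d'$ with
\[
 d'_i=d_i\ \ (i\notin T),\qquad d_id_i'\ge0\ \ (i\in T),\qquad Rd'=Rd,\qquad\|d'\|_1=\|d\|_1 .
\]
On this polytope, $z_i+d_i'$ stays in the closure of one hill for each $i\in T$, so $g(z+\cdot)$ is concave.
It attains its minimum at a vertex $d'$, and a vertex has at most $r+1$ nonzero entries in $T$.
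Therefore $h(z+d')\le h(z)+r+1$.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose that Assumptions~\ref{ass:general} and~\ref{ass:folded} hold.
Whether a rational point $z$ is a local minimizer of $g$ can be decided in time $n^{O(r)}$ times a polynomial in the size of the data.
\end{lemma}
\begin{proof}
The conditions $h(z)\le r$ and \eqref{eq:first} are necessary, so assume that they hold.
Let $\mathcal K$ be the cone of all $d$ such that $d_i>0$ only if $s_i(z)=\psi'_+(z_i)$, and $d_i<0$ only if $s_i(z)=\psi'_-(z_i)$.
For $d\in\mathcal K$ with $\|d\|_\infty<\varepsilon(z)$, the difference $g(z+d)-g(z)$ is positively homogeneous of degree two.

A KKT point of a quadratic program is a local minimizer if and only if the Hessian form is nonnegative on all feasible directions orthogonal to the gradient \cite{contesse}.
We apply this to each orthant at $z$.
It follows that $z$ is a local minimizer of $g$ if and only if it minimizes $g$ over the box
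\[
 K\coloneqq\{z+d\mid d\in\mathcal K,\ \|d\|_\infty\le\varepsilon(z)/2\}.
\]
By homogeneity and Lemma~\ref{lem:hills}(b), we may replace $K$ by $K\cap X$.
This set is a union of $n^{O(r)}$ boxes, obtained by selecting at most $2r+1$ coordinates and removing the hills from all other intervals $K_i$.
What remains of such an interval is empty or an interval on which $\psi$ is convex, because \eqref{eq:first} excludes a concave kink at $z_i$.
Now apply Lemma~\ref{lem:enum}(a).
\end{proof}

\subsection{Algorithm}

Our last assumption excludes hills that are almost flat.
It is void for piecewise linear penalties.

\begin{assumption}\label{ass:window}
For a given $\nu\in(0,\frac12]$, no piece satisfies $(1-\nu)\rho_j<\sigma<\rho_j$.
\end{assumption}

Fix $\theta,\Delta>0$ such that every piece has length at least $2\theta$ and the derivative drops by at least $\Delta$ at every concave kink.
Every barrier $\beta$ then satisfies $|\beta|\ge\theta$.
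Define
\[
 \delta\coloneqq\min\Big\{\theta,\frac{\Delta}{2\sigma}\Big\},\qquad
 \Gamma\coloneqq\min\Big(\{\Delta\delta\}\cup\{\rho_j\delta^2\mid\rho_j>\sigma\}\Big).
\]
For every barrier $\beta$, we have
\begin{equation}\label{eq:barrier}
 \phi(\beta+\delta)+\phi(\beta-\delta)-2\phi(\beta)\le-\Gamma,
 \qquad \sigma\delta^2\le(1-\nu)\Gamma,
 \qquad \Gamma\ge c_0\delta,
\end{equation}
where $c_0>0$ depends only on $\phi$.
Indeed, the second difference equals $-\rho_j\delta^2$ at the midpoint of a hill, and it is at most $-\Delta\delta$ at a concave kink.
The second inequality follows from $\sigma\delta\le\Delta/2$ and Assumption~\ref{ass:window}.
For the third, note that a hill exists only if $\sigma<\rho$, in which case $\delta\ge\min\{\theta,\Delta/(2\rho)\}$.

Set $\zeta\coloneqq\nu/(16+8\lambda/c_0)$, and let $k$ be the smallest positive integer with
\begin{equation}\label{eq:k}
 (1+\nu/4)^k\ge(1+kr/\zeta^2)^r .
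\end{equation}
Then $k=O(\frac r\nu\log\frac r\nu)$.

Given $y$ with $h(y)\le r$, choose branches $I_1,\dots,I_n$ such that $y_i\in Z(I_i)$ for all $i$, and $y_i\in I_i$ whenever $y_i$ is not on a hill.
We search the set
\[
 \Nb(y)\coloneqq\{z\in\R^n\mid z_i\notin I_i\text{ for at most }3k+2r\text{ indices } i\}.
\]
It is a union of $n^{O(k+r)}$ boxes to which Lemma~\ref{lem:enum} applies.
A starting point is supplied by the following lemma, proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:start}
Suppose that Assumptions~\ref{ass:general} and~\ref{ass:folded} hold.
A point $\tilde y$ with $g(\tilde y)\le\min g+O(n\delta)$ can be computed in time $n^{O(r)}L^{O(1)}$.
\end{lemma}

\begin{algorithm}[tbh]
\caption{Exact evaluation of the local proximity operator}\label{alg}
\begin{algorithmic}[1]
\State Compute $\tilde y$ as in Lemma~\ref{lem:start}.
\State Compute $y^0$ with $h(y^0)\le r$ and $g(y^0)\le\min\{g(x),g(\tilde y)\}$.\Comment{Lemma~\ref{lem:hills}(a)}
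\For{$j=0,1,2,\dots$}
 \State List stationary polyhedra covering the local minimizers of $g$ in $\Nb(y^j)$.\Comment{Lemma~\ref{lem:enum}(b)}
 \State Compute one point in each nonempty polyhedron of the list.
 \If{one of these points is a local minimizer with value at most $g(x)$}\Comment{Lemma~\ref{lem:test}}
  \State \Return this point.
 \EndIf
 \State Let $y^{j+1}$ be a global minimizer of $g$ over $\Nb(y^j)$.\Comment{Lemma~\ref{lem:enum}(a)}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Polynomial running time}

The analysis needs a fact about sequences of vectors in low dimension, with no assumption on their lengths.
Its proof combines a maximum-volume basis \cite{ak} with the determinant potential used for linear bandits \cite{aps}.

\begin{lemma}\label{lem:represent}
Let $k$ satisfy \eqref{eq:k}, and let $u_1,\dots,u_k$ span a space of dimension at most $r$.
Then there are an index $l$ and coefficients with
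\[
 u_l=\sum_{j<l}a_ju_j+\sum_{j=1}^kb_ju_j,\qquad\|a\|^2\le\frac\nu4,\qquad\|b\|_1\le\zeta .
\]
\end{lemma}
\begin{proof}
Let $r'\le r$ be the dimension of the span; the case $r'=0$ is trivial.
Use as a basis $r'$ of the vectors with maximal absolute determinant.
By Cramer's rule, all $u_j$ then lie in $[-1,1]^{r'}$.
Put $\varepsilon\coloneqq\zeta^2/r$ and $W_l\coloneqq\varepsilon I+\sum_{j<l}u_ju_j^\top$.
Bounding the determinant by means of the trace gives
\[
 \prod_{l=1}^k\big(1+\ip{u_l}{W_l^{-1}u_l}\big)=\frac{\det W_{k+1}}{\det W_1}\le\Big(1+\frac k\varepsilon\Big)^{r}.
\]
By \eqref{eq:k}, some $l$ satisfies $\ip{u_l}{w}\le\nu/4$ for $w\coloneqq W_l^{-1}u_l$.
With $a_j\coloneqq\ip{u_j}{w}$ we obtain
\[
 u_l=\sum_{j<l}a_ju_j+\varepsilon w,\qquad \|a\|^2+\varepsilon\|w\|^2=\ip{u_l}{w}\le\frac\nu4 .
\]
Hence $\|\varepsilon w\|_1\le\sqrt{r\varepsilon}=\zeta$.
Since the basis vectors are among the $u_j$, the entries of $\varepsilon w$ provide $b$.
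\end{proof}

We now come to the central step.
Either a suitable local minimizer lies in $\Nb(y)$, or this set contains a much better point than $y$.

\begin{proposition}\label{prop:key}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:window} hold, and let $h(y)\le r$.
At least one of the following statements is true:
\begin{enumerate}[(i)]
 \item There is a local minimizer $y^\circ\in\Nb(y)$ of $g$ with $g(y^\circ)\le g(y)$ such that every stationary polyhedron containing $y^\circ$ consists of local minimizers.
 \item The minimum of $g$ over $\Nb(y)$ is at most $g(y)-\nu\Gamma/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a local minimizer connected to $y$.}
The set $X\cap\{g\le g(y)\}$ is compact and semialgebraic.
It therefore has finitely many connected components, each compact and path-connected \cite[Chapter~2]{bcr}.
Let $\mathcal C$ be the component of $y$.
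Every minimizer of $g$ over $\mathcal C$ is a local minimizer over $X$.
By Lemma~\ref{lem:hills}(a) it has at most $r$ coordinates on hills, and by Lemma~\ref{lem:hills}(b) it is a local minimizer of $g$.

Let $y^\circ$ be such a point, and let $\Pi$ be a stationary polyhedron containing it.
By Lemma~\ref{lem:constant}, each $w\in\Pi\cap\mathcal C$ also minimizes $g$ over $\mathcal C$.
The points of $\Pi$ near $w$ have the same value, so they are local minimizers too.
They belong to $X$ by Lemma~\ref{lem:hills}(a), and hence to $\mathcal C$.
Thus $\Pi\cap\mathcal C$ is open and closed in $\Pi$.
It follows that $\Pi\subseteq\mathcal C$ and that $\Pi$ consists of local minimizers.
If $y^\circ\in\Nb(y)$, then (i) holds.
Assume from now on that $y^\circ\notin\Nb(y)$.

\emph{Step 2: many coordinates reach a barrier.}
Let $z(\tau)$, $\tau\in[0,1]$, be a path in $\mathcal C$ from $y$ to $y^\circ$.
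Define $\Nb'$ like $\Nb(y)$, but with $2k+2r$ in place of $3k+2r$, and put $\bar\tau\coloneqq\inf\{\tau\mid z(\tau)\notin\Nb'\}$.
Since $\Nb'$ is closed and contains $y$, the path stays in $\Nb'$ on $[0,\bar\tau]$.

A point of $X\setminus\Nb'$ has at least $2k+2r+1$ coordinates outside their branches $I_i$.
At least $2k$ of them are not on hills, and so they lie outside the interior of $Z(I_i)$.
By continuity, $z(\bar\tau)$ also has $2k$ coordinates outside the interior of $Z(I_i)$.
For each of these, a barrier $\beta_i\ne0$ lies in the closed interval between $z_i(0)$ and $z_i(\bar\tau)$.
Consequently $z_i(0)/\beta_i\ge1$ or $z_i(\bar\tau)/\beta_i\ge1$.
After reversing the path on $[0,\bar\tau]$ if necessary, the second alternative holds for $k$ coordinates.

For these coordinates let $\tau_i$ be the last time in $[0,\bar\tau]$ with $z_i(\tau_i)=\beta_i$.
Then $|z_i(\tau)|\ge|\beta_i|\ge\theta$ on $[\tau_i,\bar\tau]$.
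Renumber them as $1,\dots,k$ so that $\tau_1\le\dots\le\tau_k$.

\emph{Step 3: a sparse improving step.}
Apply Lemma~\ref{lem:represent} to $u_j\coloneqq Re_j$, and set
\[
 v^0\coloneqq e_l-\sum_{j<l}a_je_j,\qquad v\coloneqq v^0-\sum_{j=1}^kb_je_j,\qquad z\coloneqq z(\tau_l).
\]
Then $Rv=0$, $\|v-v^0\|_1\le\zeta$, and $\|v\|^2\le(\sqrt{1+\nu/4}+\zeta)^2\le1+\nu/4+4\zeta$.

Consider the second difference of the regularizer at $z$ with increment $\delta v^0$.
Since $z_l=\beta_l$, coordinate $l$ contributes at most $-\Gamma$.
A coordinate $j<l$ contributes at most zero, because $\delta|a_j|\le\theta\le|z_j|$ and $\phi$ is concave on each half-line.
Replacing $v^0$ by $v$ adds at most $2\lambda\delta\zeta$.
Using \eqref{eq:barrier}, we find
\begin{align*}
 g(z+\delta v)+g(z-\delta v)-2g(z)
 &\le-\Gamma+2\lambda\delta\zeta+\sigma\delta^2\|v\|^2\\
 &\le-\frac{3\nu}4\Gamma+\Big(4+\frac{2\lambda}{c_0}\Big)\zeta\Gamma=-\frac\nu2\Gamma .
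\end{align*}
Both points $z\pm\delta v$ lie in $\Nb(y)$, since $z\in\Nb'$ and $v$ has at most $k$ nonzero entries.
As $g(z)\le g(y)$, one of them proves (ii).
\end{proof}

\begin{theorem}\label{thm:poly}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:window} hold.
Then Algorithm~\ref{alg} stops after $O(n/\nu)$ iterations and returns a rational local minimizer $y$ of $g$ with $g(y)\le g(x)$.
In particular, $y$ solves \eqref{local}.
The running time is
\[
 n^{O(\frac r\nu\log\frac r\nu)}\,L^{O(1)} .
\]
\end{theorem}
\begin{proof}
Coordinates on hills lie outside all branches, so they can be perturbed without leaving $\Nb(y^j)$.
Lemma~\ref{lem:hills}(a) therefore gives $h(y^{j+1})\le r$, and the algorithm is well defined.
Since $y^j\in\Nb(y^j)$, we have $g(y^j)\le g(x)$ for all $j$.

If statement (i) of Proposition~\ref{prop:key} holds at $y^j$, then one listed polyhedron consists of local minimizers with value at most $g(x)$, and the algorithm stops.
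Otherwise $g(y^{j+1})\le g(y^j)-\nu c_0\delta/4$.
By Lemma~\ref{lem:start}, this happens $O(n/\nu)$ times.

Each point computed in the loop solves a linear system built from the input and the pieces of $\phi$, or, in the test of Lemma~\ref{lem:test}, from these data and one such point.
Sizes therefore do not accumulate.
By Lemmas~\ref{lem:enum} and~\ref{lem:test}, one iteration takes time $n^{O(k+r)}L^{O(1)}$.
\end{proof}

\section{Hardness of the proximal subproblems}\label{sec:hard}

This section shows that neither Assumption~\ref{ass:folded} nor Assumption~\ref{ass:window} can be dropped, unless all of PLS is solvable in polynomial time.
We first express local search through single bit flips with linear invariants.
We then encode these flips in a quadratic program with few couplings, and finally embed that program in \eqref{local}.

\subsection{Flip systems}

\begin{definition}\label{def:flip}
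A \emph{flip system} consists of a simple bipartite graph on a set $Q$ of \emph{even} and \emph{odd states}, a label $i(pq)\in\{1,\dots,N\}$ for each edge, an integer matrix $M$ with $N=2m$ columns, integer vectors $b_q$ for $q\in Q$, and a rational linear function $E$ on $\R^Q\times\R^N$.

A \emph{configuration} is a point $(e_q,t)$ with $t\in\{0,1\}^N$ and $Mt=b_q$.
Two configurations $(e_p,t)$ and $(e_q,t+e_{i(pq)})$, where $pq$ is an edge with $p$ even, are \emph{adjacent}.
We require:
\begin{enumerate}[(F1)]
 \item Odd states have degree at most two. The edges at any state carry at most three distinct labels.
 \item For each edge $pq$ with $p$ even, $b_q=b_p+Me_{i(pq)}$.
 \item The rows of $M$ include the \emph{pair rows} $t_{2j-1}+t_{2j}$ for $j=1,\dots,m$ and the \emph{moment rows} $\sum_ii^lt_i$ for $l=0,\dots,6$.
 The entry of $b_q$ for $l=0$ is $m$ if $q$ is even and $m+1$ if $q$ is odd.
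 \item Adjacent configurations have different values of $E$, and each configuration is adjacent to at most one configuration with a smaller value.
\end{enumerate}
A \emph{sink} is a configuration that is adjacent to none with a smaller value of $E$.
\end{definition}

The construction behind the next lemma is given in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:flip}
From a weighted graph of maximum degree five, one can compute in polynomial time a flip system and one of its configurations, such that every sink displays a cut in which all vertices are happy.
\end{lemma}

\subsection{Reduction to sixteen linear forms}

Fix a flip system, and scale $E$ so that its coefficient vector has $\ell_1$-norm at most one.
We use three classical devices: a quadratic form on the simplex whose zeros are supported on cliques \cite{ms}, recovery of sparse nonnegative vectors from moments \cite{dt}, and aggregation of integer equations into one equation.
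In the rest of this section, $C$ denotes varying computable bounds of the form $2^{\mathrm{poly}}$ in the size of the flip system.

\begin{lemma}\label{lem:vectors}
One can compute in polynomial time rational unit vectors $w_q\in\R^7$, $q\in Q$, with the following properties.
For states of equal parity, $\ip{w_p}{w_q}>\frac13$.
For states of different parity, $\ip{w_p}{w_q}\ge0$, with equality exactly when $pq$ is an edge.
\end{lemma}
\begin{proof}
Identify the even states with distinct integers.
For even $p$ let $a_p\coloneqq(1,p,\dots,p^4)$.
For odd $q$ let $a_q\in\R^5$ be the coefficient vector of the polynomial $\prod_p(\,\cdot-p)^2$, where $p$ runs over the at most two neighbors of $q$.
Then $\ip{a_p}{a_q}\ge0$, with equality exactly on edges.
Rescale these vectors by positive rational factors to norm at most $\frac14$, and put
\[
 w_p\coloneqq\frac{(2a_p,\,1-\|a_p\|^2,\,0)}{1+\|a_p\|^2}\quad(p\text{ even}),\qquad
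 w_q\coloneqq\frac{(2a_q,\,0,\,1-\|a_q\|^2)}{1+\|a_q\|^2}\quad(q\text{ odd}).
\]
These are unit vectors, and inner products within a parity class are at least $161/289$.
\end{proof}

The variables of our quadratic program are $u=(\pi,t)\in[0,1]^Q\times[0,1]^N$.
Put $\res(u)\coloneqq Mt-\sum_q\pi_qb_q$, and choose an integer $\Lambda$ of polynomial size with $\Lambda>N\|\res(u)\|_\infty$ on the whole cube.
Let $\Pt$ be the set of points in the cube that satisfy the nine equations
\begin{equation}\label{eq:nine}
 \sum_q\pi_q=1,\qquad \res_j(u)=0\ \text{ for the seven moment rows } j,\qquad\sum_j\Lambda^j\res_j(u)=0 .
\end{equation}
The last sum runs over all rows of $M$.
We abbreviate \eqref{eq:nine} as $Au=a$.
By the choice of $\Lambda$, every $u\in\Pt$ satisfies
\begin{equation}\label{eq:aggregate}
 D\res(u)\text{ is integral for some }D\in\{1,\dots,N\}\quad\implies\quad\res(u)=0 .
\end{equation}
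The objective is a small linear perturbation of
\[
 P(u)\coloneqq\sum_ju_j(1-u_j)+\frac32\Big(\Big\|\sum_q\pi_qw_q\Big\|^2-1\Big).
\]

\begin{lemma}\label{lem:zeros}
The function $P$ is nonnegative on $\Pt$.
Its zeros in $\Pt$ are exactly the configurations and the points of the segments between adjacent configurations.
\end{lemma}
\begin{proof}
For $u\in\Pt$, let $\tau$ be the sum of $\pi_q$ over the odd states.
By (F3), $\sum_it_i=m+\tau$.
Let $S$ be a sum of independent Bernoulli variables with means $t_i$, and define the multilinear polynomial $T(t)\coloneqq\mathbb E\big((S-m)(S-m-1)\big)$.
On $\Pt$ we have $T(t)=\sum_it_i(1-t_i)-\tau(1-\tau)$.
Expanding $P$ with the help of $\sum_q\pi_q=1$ gives
\begin{equation}\label{eq:decomp}
 P(u)=T(t)+\frac12\sum_{p,q}\kappa_{pq}\pi_p\pi_q\qquad\text{on }\Pt .
\end{equation}
Here $\kappa_{qq}=0$, while for $p\neq q$ we have $\kappa_{pq}=3\ip{w_p}{w_q}$ if the parities differ and $\kappa_{pq}=3\ip{w_p}{w_q}-1$ otherwise.
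By Lemma~\ref{lem:vectors}, $\kappa_{pq}$ vanishes on edges and is positive for all other pairs $p\ne q$.

Both terms in \eqref{eq:decomp} are nonnegative.
If the first vanishes, then $S$ takes at most two values, so $t$ has at most one fractional entry.
If the second vanishes, then $\pi$ is supported on a state or an edge, since the graph is bipartite.

Let $P(u)=0$.
If $\pi=e_q$, then $\sum_it_i$ is an integer, so $t$ is binary, and $u$ is a configuration by \eqref{eq:aggregate}.
Otherwise $\pi=(1-\tau)e_p+\tau e_q$ with $0<\tau<1$, for an edge $pq$ with $p$ even and label $i$.
Then $t=t^0+\tau e_j$ with $t^0$ binary and $t^0_j=0$.
By (F2),
\[
 \res(u)=Mt^0-b_p+\tau M(e_j-e_i).
\]
Suppose that $j\ne i$.
The moment row $l=1$ shows that $(j-i)\tau$ is an integer.
Thus $|j-i|\ge2$, so $i$ and $j$ belong to different pairs, and \eqref{eq:aggregate} with $D=|j-i|$ yields $\res(u)=0$.
The pair row containing $j$ now makes $\tau$ an integer, a contradiction.
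Hence $j=i$, the residual is integral, and $Mt^0=b_p$.
So $u$ lies between the adjacent configurations $(e_p,t^0)$ and $(e_q,t^0+e_i)$.

Conversely, all these points belong to $\Pt$ and make both terms in \eqref{eq:decomp} vanish.
\end{proof}

Since the invariants have been compressed into nine equations, $\Pt$ contains many points without any combinatorial meaning.
We must show that none of them is a KKT point of small value.

\begin{proposition}\label{prop:kkt}
One can compute in polynomial time a rational $\varepsilon>0$ such that every KKT point $u$ of $P_\varepsilon\coloneqq P+\varepsilon E$ over $\Pt$ with $P(u)\le3\varepsilon$ is a sink.
\end{proposition}
\begin{proof}
\emph{Step 1: passing to $\varepsilon=0$.}
Once the set of active bounds is prescribed, the KKT conditions for $P$ over $\Pt$ form a linear system of polynomial size in the point and the multiplier $\mu$ of $Au=a$.
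Besides feasibility, it requires the entries of $\nabla P+A^\top\mu$ to be nonnegative at coordinates fixed to $0$, nonpositive at coordinates fixed to $1$, and zero elsewhere.
Prescribe the bounds that are active at $u$.
Then $u$ and its multiplier violate this system by at most $\varepsilon$.

For $\varepsilon\le1/C$, Lemma~\ref{lem:lp} provides an exact solution $u^0=(\pi^0,t^0)$ with $\|u^0-u\|\le C\varepsilon$, and so $0\le P(u^0)\le C\varepsilon$.
As in Lemma~\ref{lem:constant}, $P$ is constant on the solution set, with a rational value whose size is polynomial and independent of $\varepsilon$.
Choosing $\varepsilon=2^{-\mathrm{poly}}$ small enough forces $P(u^0)=0$.

The points $u$ and $u^0$ agree at the prescribed bounds, so $\ip{\nabla P(u^0)}{u-u^0}=0$.
We evaluate this derivative with \eqref{eq:decomp}.
Let $\tau^0$ be the odd mass of $\pi^0$.
Since $\partial T/\partial t_i=2(\sum_{j\ne i}t_j-m)$, we obtain
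\begin{equation}\label{eq:face}
 2\sum_i(\tau^0-t_i^0)(t_i-t_i^0)+\sum_{p,q}\kappa_{pq}\pi^0_p\pi_q=0 .
\end{equation}
By Lemma~\ref{lem:zeros}, each $t_i^0$ equals $0$, $1$ or $\tau^0$.
Every term in \eqref{eq:face} is therefore nonnegative, and hence zero.

\emph{Step 2: the case $0<\tau^0<1$.}
Here $u^0$ lies inside a segment belonging to an edge $pq$.
By \eqref{eq:face}, $t$ agrees with $t^0$ outside the entry $i(pq)$, and $\pi$ is supported on $\{p,q\}$.
The moment row $l=0$ then places $u$ on the same segment.

\emph{Step 3: the case where $u^0$ is a configuration.}
Let $\pi^0=e_p$.
Put $d\coloneqq t-t^0$ if $p$ is even, and $d\coloneqq t^0-t$ if $p$ is odd.
By \eqref{eq:face}, $d\ge0$ and $\pi$ is supported on $p$ and its neighbors.
The moment equations and (F2) give
\[
 \sum_if(i)\,d_i=\sum_{q\text{ neighbor of }p}f(i(pq))\,\pi_q
\]
for every polynomial $f$ of degree at most six.
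Take for $f$ the product of $(\,\cdot-i)^2$ over the at most three labels $i$ at $p$.
This shows that $d$ is supported on those labels, and interpolation then yields $d=\sum_q\pi_qe_{i(pq)}$, with the sum over the neighbors of $p$.
In particular, $\pi_q>0$ for a neighbor $q$ implies that bit $i(pq)$ of $t^0$ can be flipped in the required direction.

By (F2), $u$ is thus a convex combination of $u^0$ and its adjacent configurations $u^q$, say $u=u^0+\sum_q\pi_q(u^q-u^0)$.
On the simplex of such combinations, $P$ is a nonnegative quadratic function of the weights $\pi_q$ that vanishes on each coordinate axis.
It is therefore a sum of products $\pi_q\pi_{q'}$, $q\ne q'$, with nonnegative coefficients.
If $\pi_q>0$ and $E(u^q)>E(u^0)$, then reducing $\pi_q$ is a feasible direction with negative derivative of $P_\varepsilon$.
This is impossible at a KKT point.
By (F4), at most one weight is positive, so $u=u^0$ or $u$ lies on a segment.

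\emph{Step 4: conclusion.}
In both cases $P(u)=0$.
On each segment, $P_\varepsilon=\varepsilon E$ has nonzero slope.
Hence $u$ is a configuration from which no segment leads downhill.
\end{proof}

\subsection{Embedding into the subproblem}

\begin{theorem}\label{thm:hard}
Let $\phi$ satisfy Assumption~\ref{ass:general}(a) and be weakly convex but not convex, and let $\nu\in(0,1)$.
Then \eqref{local} is PLS-complete, even for instances with
\[
 R\succeq0,\qquad\rank R\le16,\qquad\|R\|\le\nu\sigma,\qquad(1-\nu)\rho<\sigma<\rho .
\]
It remains PLS-hard if stationarity is relaxed to $\dist(0,\partial g(y))\le\mathrm{tol}$, with $\mathrm{tol}>0$ given in binary.
\end{theorem}
\begin{proof}
In view of Propositions~\ref{prop:maxcut} and~\ref{prop:member} and Lemma~\ref{lem:flip}, it suffices to reduce the search for a sink to \eqref{local}.

We have $\rho>0$.
Choose a piece on which $\phi''=-\rho$.
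It is bounded because $\phi$ is bounded below; write it as $[\alpha,\alpha+\ell]$.
The convex function $\phi+\frac\rho2(\cdot)^2$ is affine on this piece.
Subtract this affine function and substitute $\alpha+\ell z$ for the argument.
The result is a convex piecewise quadratic function $\omega(z)\ge0$ that vanishes exactly on $[0,1]$.
It grows at least quadratically near $0$ and $1$, and also at infinity since $\phi$ is bounded below.
Thus $\omega(z)\ge c_1\dist(z,[0,1])^2$ for a constant $c_1>0$.

With $\varepsilon$ from Proposition~\ref{prop:kkt} and a rational $\xi>0$, define
\[
 G(u)\coloneqq\sum_j\omega(u_j)+\xi\|Au-a\|^2+\xi^2P_\varepsilon(u).
\]
Let $Wu\coloneqq\sum_q\pi_qw_q$.
In the variables $y_j=\alpha+\ell u_j$, and up to a constant, $G$ has the form \eqref{problem} with
\[
 \sigma=\rho-\frac{2\xi^2}{\ell^2},\qquad R=\frac{2\xi A^\top A+3\xi^2W^\top W}{\ell^2}.
\]
Here $R\succeq0$ and $\rank R\le9+7$.
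The other two requirements hold for small $\xi$.
Let $x$ correspond to the configuration supplied by Lemma~\ref{lem:flip}, at which $G\le\xi^2\varepsilon$.

Suppose that $G(u)\le\xi^2\varepsilon$ and $\dist(0,\partial G(u))\le\xi^3$, and let $\bar u$ be the projection of $u$ onto the unit cube.
Below, $C$ does not depend on $\xi$.
The first inequality yields $P_\varepsilon(u)\le\varepsilon$ and
\[
 c_1\|u-\bar u\|^2+\xi\|Au-a\|^2\le C\xi^2\big(1+\|u-\bar u\|^2\big).
\]
For $\xi\le1/C$, it follows that $\|u-\bar u\|\le C\xi$ and $\|Au-a\|\le C\sqrt\xi$.

Put $\mu\coloneqq2(Au-a)/\xi$.
The second inequality provides $v_j\in\partial\omega(u_j)$ with
\[
 \|\xi^{-2}v+\nabla P_\varepsilon(u)+A^\top\mu\|\le\xi .
\]
By convexity of $\omega$, we have $v_j\le0$ if $\bar u_j=0$, $v_j\ge0$ if $\bar u_j=1$, and $v_j=0$ otherwise.
Hence $(\bar u,\mu)$ violates the linear KKT system of $P_\varepsilon$ over $\Pt$, with the active bounds of $\bar u$, by at most $C\sqrt\xi$.

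This system does not depend on $\xi$.
Lemma~\ref{lem:lp} therefore gives an exact KKT point $u^*$ with $\|u^*-u\|\le C\sqrt\xi$ and $P(u^*)\le2\varepsilon+C\sqrt\xi$.
Choose $\xi=2^{-\mathrm{poly}}$ so small that all these estimates apply and $C\sqrt\xi\le\min\{\varepsilon,\frac14\}$.
By Proposition~\ref{prop:kkt}, $u^*$ is a sink, and it is obtained by rounding $u$.
\end{proof}

The proof uses almost flat hills only to make the neighboring pieces act as walls.
With actual bound constraints, every $\sigma<\rho$ is hard.

\begin{corollary}\label{cor:box}
Let $\phi$ be a strictly concave quadratic polynomial on a nondegenerate compact interval, and $\infty$ elsewhere.
For every fixed rational $\sigma\in(0,\rho)$, problem \eqref{local} with $R\succeq0$ and $\rank R\le16$ is PLS-complete.
Likewise, it is PLS-complete to find a KKT point no worse than a given point for a quadratic function over $[0,1]^n$ with Hessian $R-I$, where $R\succeq0$ and $\rank R\le16$.
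\end{corollary}
\begin{proof}
For such $\phi$, the instances of Theorem~\ref{thm:hard} are quadratic programs over a box with Hessian $R-(\rho-\sigma)I$.
Multiplying the objective by a positive number changes $\rho-\sigma$ to any prescribed positive value and preserves the solutions.
\end{proof}

\section{Limited-memory matrices}\label{sec:lm}

The method in \cite{source} uses the metric $B+\mu I$, where $\mu>0$ and $B$ is obtained from a multiple of the identity by a fixed number of BFGS, SR1 or Kleinmichel updates.
Each update raises the rank of the correction by at most two.
Whenever this metric is positive definite, Theorem~\ref{thm:poly} thus solves all subproblems for capped $\ell_1$ in polynomial time.
For SCAD and MCP it does so after increasing $\mu$, if necessary, by less than $\nu\rho$.

Conversely, the hard metrics are limited-memory matrices of each of the three kinds.
Recall that Kleinmichel's update of $B_j$ with a pair $(d^j,y^j)$ is the SR1 update of $\gamma_jB_j$, where $\gamma_j$ is \emph{admissible} if $0<\gamma_j<\ip{y^j}{d^j}/\ip{d^j}{B_jd^j}$; see \cite[Section~5]{source}.

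\begin{proposition}\label{prop:realize}
Let $R\succeq0$ have rank $r$, let $0<\mu<\sigma$, and put $B_0\coloneqq(\sigma-\mu)I$ and $B\coloneqq B_0+R$.
One can compute in polynomial time $r$ pairs $(d^j,Bd^j)$ for which the BFGS update, the SR1 update, and Kleinmichel's update with the admissible parameters $\gamma_j=1$ all transform $B_0$ into $B$.
\end{proposition}
\begin{proof}
Let $d^0,\dots,d^{r-1}$ be a $B$-conjugate basis of $\range R$.
The SR1 denominators $\ip{d^j}{(B-B_j)d^j}$ are the successive pivots of the positive definite matrix with entries $\ip{d^i}{Rd^j}$.
They are positive, so the updates are well defined and $\gamma_j=1$ is admissible.

Both SR1 and BFGS with conjugate directions retain all earlier secant equations \cite[Chapter~6]{nw}.
Hence $B_r=B$ on $\range R$.
By induction, each update adds a symmetric matrix with range in $\range R$, so $B_r=B_0=B$ on $\ker R$.
\end{proof}

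Theorem~\ref{thm:hard} therefore holds for limited-memory metrics with memory $16$, built from secant pairs of a strongly convex quadratic function.
This is a statement about individual subproblems; we do not claim that these pairs occur along a run of a particular method.

\section{Conclusion}\label{sec:conclusion}

For the standard sparsity penalties, fixed memory makes the local proximity operator computable in polynomial time, even though the global one is NP-hard.
The only exception occurs when the scalar part of the metric almost cancels the concavity of the penalty.
For SCAD and MCP this exceptional case is PLS-complete, so no subproblem solver can be both exact and polynomial on all instances unless every problem in PLS is solvable in polynomial time.

We close with three questions.
First, we do not know the smallest rank for which Theorem~\ref{thm:hard} holds.
Second, it would be useful to know whether the exponent of $n$ in Theorem~\ref{thm:poly} can be made independent of $r$.
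Third, our reduction uses the requirement $g(y)\le g(x)$ in an essential way, and it does not determine the complexity of stationarity alone at fixed rank inside the window.

\appendix
\section{Omitted proofs}\label{sec:omitted}

\subsection*{Proof of Proposition~\ref{prop:member}}
\begin{proof}
Here $C$ denotes bounds of the form $2^{\mathrm{poly}(L)}$ that do not depend on $\varepsilon$.
Since $H$ is positive definite and $\phi$ is bounded below, the set $\{g\le g(x)\}$ lies in a ball of radius $C$.
For a rational $\varepsilon=2^{-\mathrm{poly}(L)}$, consider local search with cost $g$ on the points of $x+\varepsilon\mathbb Z^n$ in this set, with moves $\pm\varepsilon e_i$ and starting point $x$.

Let $y$ be a local optimum.
For each $i$, the function $t\mapsto g(y+(t-y_i)e_i)$ attains its minimum over $[y_i-\varepsilon,y_i+\varepsilon]$ at an interior point $y_i'$, which can be computed exactly.
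The pair $(y_i',\,s_i(y)-R_{ii}(y_i'-y_i))$ lies in an atom of $\psi$.
These atoms define a stationary polyhedron whose inequalities $y'$ violates by at most $C\varepsilon$.

By Lemma~\ref{lem:lp}, the polyhedron contains a point within distance $C\varepsilon$ of $y$.
The constant value of $g$ on it is therefore at most $g(x)+C\varepsilon$.
This value and $g(x)$ are rational numbers whose sizes are polynomial in $L$, independently of $\varepsilon$.
For sufficiently small $\varepsilon$, the value is thus at most $g(x)$.
Any point of the polyhedron solves \eqref{local}, and one is found by linear programming.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:start}}
\begin{proof}
We construct a piecewise quadratic $\tilde\phi$, with a bounded number of pieces, such that $\tilde\phi+\frac\sigma2(\cdot)^2$ is convex and $\sup|\phi-\tilde\phi|=O(\delta)$.
A global minimizer of \eqref{problem} with $\tilde\phi$ in place of $\phi$ then has the required accuracy, and Lemma~\ref{lem:enum}(a) computes it.

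If $\sigma\le\max\{1,2\rho\}$, take $\tilde\phi(t)\coloneqq\lambda_\infty|t|$, where $\lambda_\infty\ge0$ is the slope of the last piece of $p$.
The error is $O(1)$, while $\delta$ is bounded below by a positive constant.

Otherwise write $p(t)=p_0(t)-\sum_j\Delta_j\max\{t-\beta_j,0\}$, where the $\beta_j>0$ are the concave kinks and $p_0$ is continuously differentiable.
We have $\sum_j\Delta_j\le\lambda$.
Put $w\coloneqq2\lambda/\sigma$.
Replace $\max\{z,0\}$ by the function that equals $0$ for $z\le0$, $z^2/(2w)$ on $[0,w]$, and $z-w/2$ for $z\ge w$.
This gives a continuously differentiable $\tilde p$ with $\tilde p'(0)=\lambda$ and $\tilde p''\ge-\rho-\lambda/w\ge-\sigma$ on every piece.
Moreover, $|p-\tilde p|\le\lambda^2/\sigma=O(\delta)$.
Take $\tilde\phi(t)\coloneqq\tilde p(|t|)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:flip}}
\begin{proof}
Let the vertices be $1,\dots,n_0$, and let $U_v$ consist of $v$ and its neighbors.
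We implement the following procedure on pairs $(x,k)$, where $x\in\{0,1\}^{n_0}$ is a cut and $1\le k\le n_0+1$.
If $k=n_0+1$, stop.
If vertex $k$ is happy, pass to $(x',k')=(x,k+1)$.
Otherwise flip vertex $k$ to obtain $x'$, and set $k'=1$.

\emph{Step 1: linear invariants.}
We use bits $x_{v,0}$, $x_{v,1}$ and $f_v$ for each vertex $v$, a bit $z_{v,a}$ for each assignment $a\in\{0,1\}^{U_v}$, and one further bit $o$.
Call $a$ happy if it makes $v$ happy.
Let $M_0S=b^k$ denote the system
\begin{gather*}
 o=1,\qquad x_{v,0}+x_{v,1}=1,\qquad\sum_az_{v,a}=1,\\
 \sum_{a\colon a_w=1}z_{v,a}-x_{w,1}=0\quad(w\in U_v),\qquad
 \sum_{a\text{ happy}}z_{v,a}-f_v=[v<k],
\end{gather*}
for all $v$, where $S$ collects all bits.
Every cut $x$ defines an integer solution $S(x,k)$, with $f_v=[v\text{ is happy}]-[v<k]$.
The nonnegative integer solutions are exactly the vectors $S(x,k)$ for which all vertices $v<k$ are happy.
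In particular, they are binary.

\emph{Step 2: a directed control graph.}
Each arc will \emph{clear} or \emph{set} one bit, and it is \emph{enabled} if that bit is currently $1$ or $0$, respectively.
There are main states $1,\dots,n_0+1$.
From main state $k\le n_0$ we grow a tree.
Its first arc clears $o$.
Then, for each of the at most $26$ vertices $w$ within distance two of $k$, the tree branches into clearing $x_{w,0}$ or clearing $x_{w,1}$.

A leaf specifies $x$ on these vertices, and thereby determines $k'$ and $D\coloneqq S(x',k')-S(x,k)$.
If it makes some $v\in U_k$ with $v<k$ unhappy, it receives no outgoing arc.
Otherwise $D$ has entries in $\{0,\pm1\}$, and we attach a path from the leaf to main state $k'$.
This path first clears the bits with $D_j=-1$ that have not yet been cleared.
It then sets the bits with $D_j=1$ and the previously cleared bits with $D_j=0$, ending with $o$.
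The total change from $k$ to $k'$ is $D$, and $M_0D=b^{k'}-b^k$.

For a state $p$ on such a route, let $D_p$ be the change accumulated since main state $k$, and put $b^0_p\coloneqq b^k+M_0D_p$.
For main state $k$, put $b^0_k\coloneqq b^k$.
Call $(p,S)$ \emph{valid} if $S$ is binary and $M_0S=b_p^0$.
Following an enabled arc preserves validity.

We claim that a valid pair has exactly one enabled outgoing arc, unless $p$ is main state $n_0+1$.
Suppose first that $p$ lies in the tree or that clearing is unfinished.
Then $S-D_p$ is a nonnegative integer solution for $b^k$, so it equals $S(x,k)$ for a cut in which all $v<k$ are happy.
This cut agrees with the branches taken so far.
Hence $p$ is not a leaf without outgoing arc, the bit $o$ equals $1$ at the main state, and exactly one arc is enabled at a branching.
Any bit that remains to be cleared equals $1$, because $S(x,k)+D=S(x',k')$ is binary.

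Suppose next that only setting arcs remain.
Adding their unit vectors to $S$ gives a nonnegative integer solution for $b^{k'}$, which is binary.
So all these bits are $0$ in $S$, and the next arc is enabled.
This proves the claim.

\emph{Step 3: the potential.}
The weight of the cut is a linear function $\cut(S)$ of the bits $z_{v,a}$.
Let $J$ bound the lengths of all routes between main states.
We assign to $(p,S)$ the value $\eta_p-(n_0+1)\cut(S)$.
Here $\eta_k\coloneqq-k$ for main states, and
\[
 \eta_p\coloneqq-k+(n_0+1)\cut(D_p)-j/J
\]
for an intermediate state at distance $j$ from main state $k$.
Every arc of a route except the last changes the value by $-1/J$.
The last arc changes it by $k-k'-(n_0+1)\cut(D)+j/J$ with $j<J$.
This is negative, since either $k'=k+1$ and $\cut(D)=0$, or $k'=1$ and $\cut(D)\ge1$.

\emph{Step 4: even and odd states.}
Let $m$ be the number of bits.
Represent $S_j$ by $(t_{2j-1},t_{2j})=(1-S_j,S_j)$.
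Let $M$ consist of the pair rows, the row $\sum_it_i$, and the rows of $M_0$ applied to $(t_2,t_4,\dots,t_{2m})$.
The states constructed so far are the even states, with right-hand sides $1$, $m$ and $b_p^0$ for these three kinds of rows.

Subdivide each arc $p\to p'$, acting on bit $j$, by an odd state $q$.
The edge $pq$ turns on the entry of the $j$th pair that represents the new value, and the edge $qp'$ turns off the other entry.
These entries are the labels of the two edges.
Since $b^0_{p'}-b^0_p=\pm M_0e_j$, with the sign of the change, both edges prescribe the same vector $b_q$ in (F2).
Choose $\eta_q$ so that each edge carries half of the decrease along the arc.
This defines $E$.

An odd configuration has both entries of its pair equal to $1$.
It is therefore adjacent to one higher and one lower configuration.
The lower neighbors of an even configuration correspond to its enabled outgoing arcs.
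Step~2 now gives (F4), and shows that all sinks lie at main state $n_0+1$.
At that state, the bits display a cut in which all vertices are happy.

All arcs at a main state act on $o$, so its edges carry at most two labels.
Every other even state has degree at most three.
This proves (F1).

\emph{Step 5: moments.}
Append the moment rows $l=1,\dots,6$ to $M$.
Replace each state $q$ by the states $(q,\chi)$ with $\chi\in\{0,\dots,N^7\}^6$, and append $\chi$ to $b_q$.
For an edge $pq$ with $p$ even and label $i$, join $(p,\chi)$ to $(q,\chi+(i,\dots,i^6))$ whenever the latter state exists.
The configurations, their adjacency and their values of $E$ correspond one-to-one to the previous ones.
Properties (F1)--(F4) hold, and the system has polynomial size.
Any cut $x$ yields a configuration through $S(x,1)$ at main state $1$.
\end{proof}

\end{document}
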